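\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{mathtools}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rest}[2]{#1|_{#2}}
\newcommand{\Sup}{\mathscr{S}}
\newcommand{\Mut}{\mathscr{T}}
\newcommand{\Fam}{\mathscr{F}}
\newcommand{\comb}[1]{\langle #1 \rangle}
\newcommand{\poly}{\operatorname{poly}}

\title{Optimal Mutual Supports for\\ Variational Bayesian Supertrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How expensive is it to merge the supports of $k$ tree distributions on overlapping taxon sets?
Karcher, Zhang, and Matsen solved the case $k=2$ and noted that their method takes time exponential in $k$.
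We show that the cost is governed by the pattern of overlap.
For supports of total size $N$ on $n$ taxa, we meet both of their requirements in time $O(nk(18N)^{\rho})$, where $\rho$ is the fractional cover number of the taxon sets.
This is polynomial, for any number of references, when every taxon lies in a fixed fraction of them.
It stays polynomial when a smaller fixed fraction of the references may be wrong.
For clade-conditional references, our output is the smallest admissible support and spans exactly the trees that agree with every reference.
For subsplit-conditional references, exactness needs extra memory, and the exponent becomes the Grundy covering number.
All of these exponents are optimal for every pattern of overlap.
Finally, merging references two at a time can require size $N^{\Omega(\log N)}$, in every order, on inputs that our algorithm handles in polynomial time.
\end{abstract}

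\section*{Introduction}

A divide-and-conquer approach to Bayesian phylogenetics computes posterior distributions on overlapping subsets of the taxa and then combines them.
Before assigning probabilities to trees on the full taxon set, one must decide which trees are candidates.
There are usually too many to list, so they are described by a \emph{support}: a collection of small pieces from which trees can be assembled.
Constructing this support from the supports of the given \emph{reference} distributions is called \emph{mutualization}.

Bayesian supertrees go back to \citet{ronquist}.
The supports considered here come from clade-conditional distributions (CCDs) \citep{hohna,larget} and from the subsplit-conditional distributions (SCDs) among the subsplit Bayesian networks of \citet{sbn}.

Our starting point is the work of \citet{kzm}.
They ask that a mutual support use only pieces that the references permit, and that it contain every tree that agrees with all references.
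Their main results (Theorems 1, 3, 4, and 7 of the arXiv version) establish these two Requirements for two references, in the CCD and SCD cases.
Because the simultaneous version of their algorithm is exponential in the number $k$ of references, they recommend adding references one at a time.
They leave two problems for future work: comparing these two strategies, and relaxing the Requirements for references that miss part of the truth while keeping the support small.

In this paper we extend their theorems to any number of references, with the optimal exponent, and address both problems.
Theorem~\ref{thm:main} meets the Requirements in a time whose exponent is a fractional cover number, and it allows any prescribed number of references to dissent.
For example, when each of $k$ references omits a different taxon, the exponent without dissent is $k/(k-1)$, so it decreases as references are added.
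In the SCD case the Requirements do not exclude trees that contradict a reference.
Theorem~\ref{thm:memory} constructs a representation that does exclude them.
Theorem~\ref{thm:size} shows unconditionally that both constructions have the optimal exponent for every pattern of overlap, and Theorem~\ref{thm:time} gives lower bounds for merely deciding whether a supertree exists.
Theorem~\ref{thm:sequential} shows that the one-at-a-time strategy can be superpolynomially worse than ours in every order.

The link to fractional covers comes from viewing mutualization as a database join with one column for each taxon.
\citet{grohe} and \citet{agm} bounded the size of a join by fractional covers, using Shearer's inequality \citep{shearer}.
We borrow from them the column-by-column algorithm and the use of linear programming duality to build extremal examples.
\citet[Section 7.2]{nprr} studied joins in which $r$ of the $k$ tables may be violated.
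Their bound is a sum over subcollections of the tables, which can have $\binom{k}{r}$ terms.
Lemma~\ref{lem:count} replaces such a sum by a single term, which is what allows $r$ to grow in proportion to $k$.

\section*{Methods}

\subsection*{Overview}

All topologies are rooted and bifurcating, with labeled tips.
The references have taxon sets $X_1,\dots,X_k$, each of size at least two.
Put $X=\bigcup_i X_i$, $n=|X|$, and $[k]=\{1,\dots,k\}$.
We measure the overlap of these sets in two ways.

A \emph{fractional cover} is a vector $\lambda\ge 0$ such that $\sum_{i:\,x\in X_i}\lambda_i\ge 1$ for every $x\in X$.
If every taxon lies in more than $r$ of the sets, define
\[
  \rho_r \coloneqq \max_{J\subseteq[k],\ |J|\le r}\ \min\Bigl\{\sum_i\lambda_i :
  \lambda \text{ is a fractional cover vanishing on } J\Bigr\}.
\]
Thus $\rho_r\ge1$, and $\rho_0$ is the usual fractional cover number.
If every taxon lies in at least $d>r$ sets, then enlarging $J$ to size $r$ and using weight $1/(d-r)$ outside it gives
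\begin{equation}\label{eq:degree}
  \rho_r\le\frac{k-r}{d-r}.
\end{equation}

The \emph{Grundy covering number} $\gamma$ \citep{bresar} is the greatest length of a sequence of the sets $X_i$ in which each set has a taxon absent from all earlier ones.
A longest such sequence covers $X$, so
\[
  \rho_0\le\gamma\le\min\bigl\{k,\ 1+\max_i|X\setminus X_i|\bigr\}.
\]

\subsection*{Review of supports}

A \emph{clade} of a topology $\tau$ is the set of tips below one of its nodes.
The \emph{subsplit} at an internal node is the pair $s=\{Y,Z\}$ of clades of its children, and it \emph{divides} the clade $U(s)=Y\cup Z$.
Together with its parent subsplit $t=\{Y\cup Z,S\}$, it forms a \emph{parent-child subsplit pair} (PCSP), written $t\to s$ or $(Y,Z;S)$.
At the root we take $S=\emptyset$, so that the formal parent is $\pi_X=\{X,\emptyset\}$.

The restriction $\rest{\tau}{A}$ is the topology whose clades are the nonempty intersections of $A$ with clades of $\tau$ \citep{semple}.
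Its subsplits are the pairs $\{Y\cap A,Z\cap A\}$ with both parts nonempty, where $\{Y,Z\}$ ranges over the subsplits of $\tau$.

The \emph{elements} of a topology are its subsplits in the CCD case and its PCSPs in the SCD case.
A \emph{support} is a set of elements, and it \emph{spans} the topologies all of whose elements it contains.
It is \emph{trim} if each of its elements occurs in a topology that it spans.
The support of a probability distribution is nonempty and trim, and we assume this of the reference supports $\Sup_1,\dots,\Sup_k$.
The input size is
\[
  N\coloneqq\sum_i|\Sup_i|.
\]
Since $|\Sup_i|\ge|X_i|-1$, we have $k\le N$ and $n\le 2N$.
A clade or subsplit \emph{of} $\Sup_i$ is one that occurs in a topology spanned by $\Sup_i$.
There are at most $|\Sup_i|$ such subsplits and $2|\Sup_i|+1$ such clades.

A topology $\tau$ on $X$ \emph{agrees} with reference $i$ if $\Sup_i$ spans $\rest{\tau}{X_i}$.
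It is \emph{mutual} if it agrees with every reference.
Let $\Mut$ be the set of mutual topologies and $M^*$ the set of their elements.
In this language, \citet{kzm} require the following of a support $M$ on $X$.
\begin{enumerate}[{Requirement} 1:]
  \item In the CCD case, each subsplit of $M$ restricts on each $X_i$ to a subsplit of $\Sup_i$, or to a trivial pair $\{W,\emptyset\}$ with $W$ empty or a clade of $\Sup_i$.
  In the SCD case, for each $t\to s$ in $M$ and each $i$, some path of PCSPs in $M$ ends with $t\to s$ and starts at a subsplit $a$ with the following property: $\rest{a}{X_i}$ is $\pi_{X_i}$ or a subsplit of $\Sup_i$, and has $U(s)\cap X_i$ as one of its parts.
  \item $M$ spans every mutual topology.
\end{enumerate}
Requirement 2 says that $M\supseteq M^*$, so no admissible support can be smaller than $M^*$.

It is useful to place both kinds of support in a larger class, that of acyclic tree automata.
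A \emph{support with memory} has a finite set of \emph{states}, each carrying a clade.
Some states with clade $X$ are \emph{start states}.
A \emph{rule} $\sigma\to\{\sigma',\sigma''\}$ consists of three states such that the clades of $\sigma'$ and $\sigma''$ partition the clade of $\sigma$.
A topology is spanned if its nodes can be labeled by states with the correct clades so that the root has a start state and each internal node forms a rule with its children.
The size of the support is its number of rules.
A CCD support is the special case whose states are clades.
An SCD support is the special case whose states are pairs consisting of a clade and its sibling.

Any of these supports can be \emph{trimmed} by the standard removal of useless rules.
Proceeding by increasing clade size, call a state productive if its clade is a singleton or it has a rule with two productive children.
Discard the rules with an unproductive child, and then the rules that are unreachable from a start state.
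The remaining rules are exactly those used in some labeling of a spanned topology.
With states stored in a trie, this takes time linear in the total length of the rules.

\subsection*{Restricting elements}

We identify a triple $(Y,Z,S)$ of disjoint subsets of a set $A$ with the \emph{word} on $A$ having letters $1,2,3$ on $Y,Z,S$ and letter $0$ elsewhere.
A PCSP gives two such words, differing in the order of $Y$ and $Z$.
The same holds for a subsplit if we take $S=\emptyset$; in the CCD case the letter $3$ is never used.
Restricting a word to $X_i$ intersects its three parts with $X_i$.

The \emph{table} $R_i$ consists of the words on $X_i$ that have
\begin{itemize}
  \item three nonempty parts, with $(Y,Z;S)\in\Sup_i$;
  \item exactly two nonempty parts, forming a subsplit of $\Sup_i$;
  \item exactly one nonempty part, which is a clade of $\Sup_i$; or
  \item no nonempty part.
\end{itemize}
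Counting the possible positions of the parts gives
\begin{equation}\label{eq:table}
  |R_i|\le 2|\Sup_i|+6|\Sup_i|+3(2|\Sup_i|+1)+1\le 18|\Sup_i|.
\end{equation}
Reference $i$ \emph{accepts} a word or element on $X$ if its restriction to $X_i$ lies in $R_i$, and \emph{rejects} it otherwise.

\begin{lemma}\label{lem:accept}
  If $\tau$ agrees with reference $i$, then that reference accepts every element of $\tau$.
  Conversely, if it accepts every element of $\tau$, then every subsplit of $\rest{\tau}{X_i}$ is a subsplit of $\Sup_i$.
\end{lemma}
\begin{proof}
  Let $(Y,Z,S)$ be an element of $\tau$, and consider the parts that meet $X_i$.
  Each restricts to a clade of $\rest{\tau}{X_i}$.
  If there are exactly two, they give the restriction of $\{Y,Z\}$ or of $\{Y\cup Z,S\}$, which is a subsplit of $\rest{\tau}{X_i}$.
  If there are three, both of these restrictions are subsplits of $\rest{\tau}{X_i}$, and they form a PCSP.
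  This proves the first statement.
  For the second, every subsplit of $\rest{\tau}{X_i}$ consists of the first two parts of a restricted element of $\tau$.
  Whenever the first two parts of a word in $R_i$ are nonempty, they form a subsplit of $\Sup_i$.
\end{proof}

We next bound the number of words that most references accept.
The difficulty is that the set of accepting references, and hence the fractional cover, varies from word to word.
The argument below is a pointwise variant of the chain rule proof of Shearer's inequality \citep[see][]{radhakrishnan}.
It finds a single word at which all the relevant estimates hold together.

\begin{lemma}\label{lem:count}
  Let $A_1,\dots,A_k$ be subsets of a finite set $A$, let $Q_i$ be a set of words on $A_i$, and suppose $K=\sum_i|Q_i|\ge1$.
  Let $F$ be a set of words on $A$.
  Suppose that for each $z\in F$ there is a fractional cover of $A$, of total weight at most $\rho$, using only sets $A_i$ with $\rest{z}{A_i}\in Q_i$.
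  Then $|F|\le K^{\rho}$.
\end{lemma}
\begin{proof}
  Assume that $F$ is nonempty, and order $A$.
  For $z\in F$ and $x\in A$, consider the words of $F$ that coincide with $z$ before position $x$, and let $c_x(z)\in(0,1]$ be the proportion of them that also coincide with $z$ at $x$.
  The product of these proportions telescopes to $\prod_x c_x(z)=1/|F|$.
  Define $g_i(z)=\prod_{x\in A_i}c_x(z)^{-1}$.

  For each word $a$ on $A_i$ we claim that
  \begin{equation}\label{eq:process}
    \frac{1}{|F|}\sum_{z\in F:\ \rest{z}{A_i}=a}g_i(z)
    =\sum_{z\in F:\ \rest{z}{A_i}=a}\ \prod_{x\notin A_i}c_x(z)\le1.
  \end{equation}
  To see the inequality, write a random word from left to right.
  At a position of $A_i$, copy the letter of $a$.
  At any other position, take the next letter of a uniformly chosen word of $F$ that extends the current prefix.
  Stop if the prefix has no extension in $F$.
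  Each product in \eqref{eq:process} is the probability that this process writes $z$, and these events are disjoint.

  Now sum \eqref{eq:process} over all $i$ and all $a\in Q_i$.
  This shows that the average over $z\in F$ of $\sum_{i:\,\rest{z}{A_i}\in Q_i}g_i(z)$ is at most $K$.
  Hence some $z\in F$ has $g_i(z)\le K$ for every $i$ with $\rest{z}{A_i}\in Q_i$.
  Using the fractional cover $\lambda$ that belongs to this $z$, we obtain
  \[
    |F|=\prod_{x\in A}c_x(z)^{-1}\le\prod_i g_i(z)^{\lambda_i}\le K^{\rho}. \qedhere
  \]
\end{proof}

\subsection*{Supertree support}

\subsubsection*{CCD and SCD supports for many references}

Algorithm~\ref{alg:main} consults all references together and introduces the taxa $x_1,\dots,x_n$ one at a time.
Reference $i$ accepts a word on $\{x_1,\dots,x_j\}$ if its restriction to $X_i\cap\{x_1,\dots,x_j\}$ extends to a word of $R_i$.
The parameter $r$ is the number of references allowed to reject an element, so the original problem has $r=0$.

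\begin{algorithm}
\caption{Mutual support $M_r$ with $r$ dissenting references}
\label{alg:main}
\begin{algorithmic}[1]
\State Build the tables $R_1,\dots,R_k$
\State $F_0\coloneqq\{\text{the empty word}\}$
\For{$j=1,\dots,n$}
  \State Extend each word of $F_{j-1}$ by each possible letter at $x_j$
  \State $F_j\coloneqq$ the extensions rejected by at most $r$ references
\EndFor
\State Keep the words of $F_n$ that represent subsplits (CCD) or PCSPs (SCD)
\State Trim this support and return the result $M_r$
\end{algorithmic}
\end{algorithm}

Our main theorem establishes both Requirements, together with their error-tolerant versions.

\begin{theorem}\label{thm:main}
  Suppose that every taxon lies in more than $r$ references.
  In both the CCD and SCD cases, the following hold.
  \begin{enumerate}[(a)]
    \item $|M_r|\le(18N)^{\rho_r}$, and Algorithm~\ref{alg:main} runs in time $O(nk(18N)^{\rho_r})$.
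    \item Each element of $M_r$ is accepted by at least $k-r$ references, and $M_r$ spans every topology that agrees with at least $k-r$ references.
    \item $M_0$ meets Requirements 1 and 2.
    In the CCD case, $M_0=M^*$, and $M_0$ spans exactly $\Mut$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  A reference that rejects a word also rejects its extensions.
  By induction, $F_j$ is therefore the set of all words on $A=\{x_1,\dots,x_j\}$ rejected by at most $r$ references.

  (a) Apply Lemma~\ref{lem:count} with $A_i=X_i\cap A$ and with $Q_i$ the set of restrictions of words of $R_i$ to $A_i$.
  By \eqref{eq:table}, $K\le18N$.
  For each word of $F_j$, the accepting references have a fractional cover of $X$, and hence of $A$, of weight at most $\rho_r$.
  Thus $|F_j|\le(18N)^{\rho_r}$ for every $j$.

  Store each table as a trie in the order $x_1,\dots,x_n$, which takes time $O(nN)$ in total.
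  For each word, keep a pointer to its predecessor and, for each reference, either its current trie node or a mark of rejection.
  An extension then costs $O(k)$.
  Writing out and trimming the final words costs $O(n)$ per word.
  The stated time follows.

  (b) The first statement holds by construction.
  If $\tau$ agrees with at least $k-r$ references, Lemma~\ref{lem:accept} places all its elements in $F_n$, and trimming retains them.

  (c) Requirement 2 follows from (b).
  In the CCD case, Requirement 1 also follows from (b).
  Moreover, the converse in Lemma~\ref{lem:accept} shows that every topology spanned by $M_0$ is mutual.
  Since $M_0$ is trim, it equals $M^*$.

  In the SCD case, take $t\to s$ in $M_0$ and a topology $\tau$ spanned by $M_0$ that contains it.
  If $U(s)\cap X_i$ is empty or equals $X_i$, then $a=\pi_X$ satisfies Requirement 1.
  Otherwise, let $a$ be the lowest ancestor of $s$ in $\tau$ with $U(a)\cap X_i\ne U(s)\cap X_i$.
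  Both parts of $\rest{a}{X_i}$ are nonempty, and one is $U(s)\cap X_i$.
  By Lemma~\ref{lem:accept}, $\rest{a}{X_i}$ is a subsplit of $\Sup_i$.
  In either case, $\tau$ supplies the required path.
\end{proof}

Allowing dissent matters even when every reference is nearly correct.
Suppose that the true distribution is uniform on $k\ge2$ topologies with distinct root subsplits, that $X_i=X$, and that $\Sup_i$ is built from all but the $i$th topology.
Each reference misses only probability $1/k$, but there is no mutual topology.
In contrast, neither the exponent nor the lost probability in the following guarantee grows with $k$.

\begin{corollary}\label{cor:mass}
  Suppose that every taxon lies in at least $\delta k$ references, where $\delta>0$.
  In time $O(nk(18N)^{2/\delta})$ one can construct a support of size at most $(18N)^{2/\delta}$ with the following property.
  If a random topology on $X$ agrees with each individual reference with probability at least $1-\eta$, then it is spanned with probability at least $1-2\eta/\delta$.
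\end{corollary}
\begin{proof}
  Let $d=\lceil\delta k\rceil$ and use $M_r$ with $r=\lfloor d/2\rfloor$.
  Equation~\eqref{eq:degree} gives $\rho_r\le2/\delta$.
  The expected number of references that disagree with the random topology is at most $k\eta$.
  By Markov's inequality, more than $r$ disagree with probability at most $k\eta/(r+1)\le2\eta/\delta$.
\end{proof}

\subsubsection*{Exact SCD supports}

A parent and child in $\rest{\tau}{X_i}$ may be far apart in $\tau$, and a PCSP support on $X$ cannot remember the parent over that distance.
As a result, even $M^*$ can span topologies that are not mutual.
The Appendix gives an example on six taxa.

Algorithm 2 of \citet{kzm} tracks the most recent parent in each reference during its search, but omits this information from its output.
We use essentially the same bookkeeping and retain it as memory.
Our contribution is to show that $\gamma$ suitably chosen references determine the memory of all $k$.

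Consider a node with clade $W$, and let $B_1,\dots,B_L$ be the clades that branch off the path from the root to that node, in order.
Put $B_0=\emptyset$.
Let $\ell_i$ be the last index $l$ for which $B_l$ meets $X_i$, or $0$ if there is none.
The state of the node is
\begin{equation}\label{eq:state}
  \sigma=(W,S;S_1,\dots,S_k),\qquad S=B_L,\qquad S_i=B_{\ell_i}\cap X_i.
\end{equation}
The start state is $(X,\emptyset;\emptyset,\dots,\emptyset)$.
If $W$ is divided into $\{Y,Z\}$, the child $Y$ has state $(Y,Z;S'_1,\dots,S'_k)$, where $S'_i=Z\cap X_i$ if this is nonempty and $S'_i=S_i$ otherwise.
The child $Z$ is treated symmetrically.
We \emph{allow} this rule if
\begin{equation}\label{eq:allowed}
  (Y\cap X_i,\ Z\cap X_i,\ S_i)\in R_i\qquad\text{for every } i.
\end{equation}
Call an assignment of $W\cap\{x_1,\dots,x_j\}$ to the two sides \emph{viable} at $\sigma$ if, for each $i$ separately, it is consistent with some $(Y_i,Z_i,S_i)\in R_i$ having $Y_i\cup Z_i=W\cap X_i$.
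For $j=n$ this is exactly \eqref{eq:allowed}.

\begin{algorithm}
\caption{Exact mutual support with memory}
\label{alg:memory}
\begin{algorithmic}[1]
\State Place the start state in a queue
\While{the queue is nonempty}
  \State Remove a state $\sigma$ from the queue
  \State Find its viable assignments for $j=0,\dots,n$ by successive extension
  \State Record a rule for each complete assignment with two nonempty sides
  \State Add the previously unseen child states to the queue
\EndWhile
\State Trim the rules and return them
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:code}
  For each $j$, Algorithm~\ref{alg:memory} encounters at most $(37N)^\gamma$ pairs consisting of a state and a viable assignment of $W\cap\{x_1,\dots,x_j\}$.
\end{lemma}
\begin{proof}
  We encode each pair by a short list.
  Fix a path leading to the state, and use the notation of \eqref{eq:state}.
  Go through the references in nondecreasing order of $\ell_i$, and select each one that has a taxon outside those already selected.
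  At most $\gamma$ references are selected.
  For every reference $h$, each taxon of $X_h$ lies in a selected $X_i$ with $\ell_i\le\ell_h$.
  In particular, the selected references cover $X$.

  For each selected $i$, in order, record $i$, a word $(Y_i,Z_i,S_i)\in R_i$ witnessing viability, and one bit telling whether $\ell_i$ equals the preceding selected value.
  By \eqref{eq:table}, there are at most $(36N+1)^\gamma\le(37N)^\gamma$ such lists.
  It remains to recover the pair from its list.

  The sets $Y_i$ and $Z_i$ determine $W$ and the partial assignment, because the selected references cover $X$.
  The bits divide the list into consecutive groups with a common value $\ell_i=l$.
  For each group, let $\Gamma_l\subseteq B_l$ be the union of its sets $S_i$.
  The list determines these unions and their order.

  Let $h$ be any reference, and take $x\in S_h=B_{\ell_h}\cap X_h$.
  Then $x\in X_i$ for a selected $i$ with $\ell_i\le\ell_h$.
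  Since $B_{\ell_h}$ meets $X_i$, we also have $\ell_i\ge\ell_h$.
  Hence $x\in\Gamma_{\ell_h}$.
  This proves that $S_h=\Gamma_{\ell_h}\cap X_h$ whenever $\ell_h>0$.
  No $\Gamma_l$ with $l>\ell_h$ meets $X_h$, and none at all does if $\ell_h=0$.
  Therefore $S_h$ is the intersection of $X_h$ with the last union that meets it, and is empty if there is no such union.

  Finally, each taxon of $S=B_L$ lies in a selected reference, and that reference has $\ell_i=L$.
  So $S$ is the last union; this also holds when $L=0$.
\end{proof}

We can now construct an exact representation in the SCD case.

\begin{theorem}\label{thm:memory}
  For SCD references, Algorithm~\ref{alg:memory} runs in time $O(nk(37N)^\gamma)$ and returns a support with memory of size at most $(37N)^\gamma$.
  This support spans exactly $\Mut$, with one labeling for each topology.
  The PCSPs $(Y,Z;S)$ of its rules form $M^*$, the smallest PCSP support meeting Requirements 1 and 2.
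\end{theorem}
\begin{proof}
  A state and a subsplit determine the child states, so the only possible labeling of a topology $\tau$ is \eqref{eq:state}.
  Consider an internal node with clade $W$ and subsplit $\{Y,Z\}$.
  If $W\cap X_i=\emptyset$, then $S_i$ is a clade of $\rest{\tau}{X_i}$.
  Otherwise, $S_i$ is the sibling of $W\cap X_i$ in $\rest{\tau}{X_i}$, or is empty if $W\cap X_i=X_i$.
  Thus the triples in \eqref{eq:allowed} whose first two parts are nonempty are exactly the PCSPs of $\rest{\tau}{X_i}$.
  In every other triple, the nonempty parts form a clade or a subsplit of $\rest{\tau}{X_i}$.

  It follows that all rules of a mutual topology are allowed.
  Conversely, if all rules of $\tau$ are allowed, then every nonroot PCSP of $\rest{\tau}{X_i}$ lies in $\Sup_i$.
  Its root subsplit is a subsplit of $\Sup_i$ dividing $X_i$, so its root PCSP lies in $\Sup_i$ too.
  Hence exactly $\Mut$ is spanned, and the PCSPs of the trimmed rules form $M^*$.
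  Since $M^*$ is a trim subset of $M_0$, the proof of Theorem~\ref{thm:main}(c) shows that it meets Requirement 1.

  Lemma~\ref{lem:code} with $j=n$ bounds the number of rules, and each rule introduces at most two states.
  To test viability, group $R_i$ by the pair $(Y_i\cup Z_i,S_i)$ and store each group as a trie.
  Each state and each rule then costs $O(nk)$, and each extension of an assignment costs $O(k)$.
  Summing Lemma~\ref{lem:code} over $j$ gives the time bound.
\end{proof}

In both $M_0$ for CCDs and the support of Theorem~\ref{thm:memory}, each mutual topology has a single labeling.
The number of subtrees below a state is then the sum, over its rules, of the product of the numbers for the two children.
So we can count $\Mut$, and prepare to sample from it uniformly, with $O(1)$ arithmetic operations per rule.
Weighting each rule by the reference conditional probabilities of its nontrivial restrictions gives, in the same way, exact normalization and sampling for $q(\tau)\propto\prod_i p_i(\rest{\tau}{X_i})$, where the $p_i$ are the reference distributions and $\Mut\neq\emptyset$.

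\section*{Results}

We now show that the exponents above cannot be lowered for any pattern of overlap.
A \emph{pattern} $H$ is a finite set $V$ together with nonempty subsets $E_1,\dots,E_k$ that cover it.
The references \emph{have pattern $H$} if $X$ is partitioned into nonempty classes $G_v$, for $v\in V$, with $X_i=\bigcup_{v\in E_i}G_v$.
The numbers $\rho_r$ and $\gamma$ depend only on $H$.
When $H$ is fixed, implied constants may depend on it.

Our examples use one family of trees.
Fix an order on the taxa.
The \emph{ordered caterpillar} on a set is the topology in which each subsplit separates the first taxon of its clade from the others.
For disjoint \emph{blocks} $B_1,\dots,B_L$, define the \emph{comb} $\comb{B_1,\dots,B_L}$ as follows.
Discard the empty blocks.
If one block remains, take its ordered caterpillar.
Otherwise, join the ordered caterpillar on the first block to the comb on the remaining blocks.
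Combs restrict blockwise:
\[
  \rest{\comb{B_1,\dots,B_L}}{A}=\comb{B_1\cap A,\dots,B_L\cap A}.
\]
A clade of a comb either lies inside a block or is a \emph{spine clade}, the union of the last two or more nonempty blocks.
A nonroot element whose taxon set $Y\cup Z\cup S$ lies inside a block is determined by that set.
There are $O(L)$ other elements, each determined by at most two consecutive nonempty blocks and the union of the blocks after them.

\subsection*{Size of the support}

\begin{theorem}\label{thm:size}
  Fix any pattern $H$.
  \begin{enumerate}[(a)]
    \item Let each $v\in V$ lie in more than $r$ sets $E_i$.
    In both the CCD and SCD cases, there are references with pattern $H$ and arbitrarily large $N$ with the following property.
    Any support, even with memory, that spans all topologies agreeing with at least $k-r$ references has size $\Omega(N^{\rho_r})$.
    \item There are SCD references with pattern $H$ and arbitrarily large $N$ for which any support with memory spanning exactly $\Mut$ has size $\Omega(N^\gamma)$.
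    Unless all $E_i$ are equal, no PCSP support spans exactly $\Mut$ for these references.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Both constructions have an integer parameter $m\ge2$.
  The number of taxa tends to infinity with $m$, and hence so does $N$.

  (a) Let $J$ attain the maximum defining $\rho_r$.
  By linear programming duality, there are $y_v\ge0$ such that
  \begin{equation}\label{eq:dual}
    \sum_{v\in V}y_v=\rho_r,\qquad \sum_{v\in E_i}y_v\le1\quad\text{for } i\notin J.
  \end{equation}
  Give $G_v$ exactly $\lceil my_v\rceil+2$ taxa.
  For $i\notin J$, let $\Sup_i$ consist of the elements of all combs $\comb{A,X_i\setminus A}$ with $A\subseteq X_i$.
  At most three elements of each comb involve its root subsplit, and every other element is determined by a subset of $X_i$.
  Since $|X_i|\le m+3|V|$, we get $|\Sup_i|=O(2^m)$.
  For $i\in J$, use the elements of any single topology on $X_i$.
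  Then $N=O(2^m)$.

  Every comb $\comb{A,X\setminus A}$ agrees with all references outside $J$.
  These combs have $2^{n-1}-1\ge2^{m\rho_r}$ distinct root subsplits, each of which needs its own rule.

  (b) We adapt the classical cut-and-paste argument for automata that recognize palindromes.
  Renumber the references so that there are $v_j\in E_j\setminus(E_1\cup\dots\cup E_{j-1})$ for $j=1,\dots,\gamma$.
  Put two \emph{anchor} taxa in every class, and let $O$ be the set of anchors.
  To $G_{v_j}$ add two taxa $c_j,c'_j$ and two disjoint copies $P_j,Q_j$ of $[m]$.
  For a nonempty proper subset $a$ of $[m]$, let $P_j(a)$ and $Q_j(a)$ be its copies, and define sequences of blocks
  \begin{align*}
    \alpha_j(a)&=\bigl(\{c_j\},\ P_j\setminus P_j(a),\ P_j(a)\bigr),\\
    \beta_j(a)&=\bigl(Q_j(a),\ Q_j\setminus Q_j(a),\ \{c'_j\}\bigr).
  \end{align*}
  For $\gamma$-tuples $\mathbf a,\mathbf b$ of such subsets, put
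  \[
    \tau(\mathbf a,\mathbf b)=
    \comb{\alpha_1(a_1),\dots,\alpha_\gamma(a_\gamma),\
    \beta_\gamma(b_\gamma),\dots,\beta_1(b_1),\ O}.
  \]
  For every $i\in[k]$, let $\Sup_i$ consist of the PCSPs of all topologies $\rest{\tau(\mathbf a,\mathbf a)}{X_i}$.

  We first check that $N=O(2^m)$.
  The nonroot PCSPs inside blocks are determined by subsets of $P_j$, $Q_j$, or $O$, so there are $O(2^m)$ of them.
  Restriction to $X_i$ either keeps both $\alpha_j$ and $\beta_j$ intact or deletes both.
  Each $\alpha_j$ begins with a fixed block, each $\beta_j$ ends with one, and the last surviving $\alpha_j$ is followed by its own $\beta_j$.
  The union of the blocks in any $\alpha_j$ or $\beta_j$ is also fixed.
  Consequently, each of the $O(\gamma)$ remaining PCSPs of $\rest{\tau(\mathbf a,\mathbf a)}{X_i}$ depends on at most one $a_j$, giving $O(2^m)$ possibilities.

  Next, $\tau(\mathbf a,\mathbf b)$ is mutual if and only if $\mathbf a=\mathbf b$.
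  One direction holds by construction.
  For the other, note that $X_j$ misses $\alpha_l$ and $\beta_l$ for all $l>j$.
  So $\rest{\tau(\mathbf a,\mathbf b)}{X_j}$ has a PCSP $(Q_j(b_j),Z;P_j(a_j))$ with anchors in $Z$.
  The spine clade $Q_j(b_j)\cup Z$ does not depend on $\mathbf a$ or $\mathbf b$.
  In any $\rest{\tau(\mathbf a',\mathbf a')}{X_j}$, this clade has sibling $P_j(a'_j)$, and its child without anchors is $Q_j(a'_j)$.
  The PCSP can therefore lie in $\Sup_j$ only if $a_j=b_j$.

  Now suppose a support with memory spans exactly $\Mut$, and choose a labeling of each $\tau(\mathbf a,\mathbf a)$.
  Let $W$ be the common spine clade that begins with $\beta_\gamma$.
  If the labelings for $\mathbf a\ne\mathbf b$ had the same state at $W$, exchanging the labeled subtrees would show that $\tau(\mathbf a,\mathbf b)$ is spanned.
  Hence there are $(2^m-2)^\gamma=\Omega(N^\gamma)$ distinct states at $W$, each with its own rule.

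  Finally, if the $E_i$ are not all equal, then $\gamma\ge2$.
  Choose $\mathbf a\ne\mathbf b$ with $a_\gamma=b_\gamma$.
  Every PCSP of $\tau(\mathbf a,\mathbf b)$ then occurs in $\tau(\mathbf a,\mathbf a)$ or $\tau(\mathbf b,\mathbf b)$.
  Any PCSP support spanning $\Mut$ thus spans a topology outside $\Mut$.
\end{proof}

\subsection*{Existence of a supertree}

One might hope to avoid these costs by never writing down the support.
We show next that, for CCDs on a connected pattern, even deciding whether $\Mut$ is empty requires the exponent $\rho_0$ under a standard hypothesis.
A pattern is \emph{connected} if the intersection graph of the sets $E_i$ is connected.
We use the following consequence of the Strong Exponential Time Hypothesis (SETH) \citep{ip}: for no $\varepsilon>0$ can satisfiability of CNF formulas with $w$ variables and $L$ clauses be decided in time $2^{(1-\varepsilon)w}\poly(w+L)$.

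Call a family of topologies on one taxon set \emph{graft-closed} if, whenever two members share a clade, replacing the subtree on that clade in the first by the subtree in the second gives a member.

\begin{lemma}\label{lem:graft}
  In both the CCD and SCD cases, the elements of a nonempty graft-closed family $\Fam$ span exactly $\Fam$.
\end{lemma}
\begin{proof}
  Let $\tau$ be spanned, and list its subsplits $s_1,s_2,\dots$ with parents before children.
  Each occurs in some member of $\Fam$.
  A member containing $s_1,\dots,s_{j-1}$ has the clade $U(s_j)$.
  Replace its subtree there by that of a member containing $s_j$.
  The result is a member containing $s_1,\dots,s_j$.
  By induction, $\tau\in\Fam$.
\end{proof}

\begin{theorem}\label{thm:time}
  \begin{enumerate}[(a)]
    \item Fix a connected pattern $H$ with $\rho_0>1$, and let $\varepsilon>0$.
    Under SETH, no algorithm decides whether $\Mut\ne\emptyset$ for references with pattern $H$ in time $N^{\rho_0-\varepsilon}\poly(n)$.
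    This holds in both the CCD and SCD cases.
    \item For SCD references with $k$ unrestricted, deciding whether $\Mut\ne\emptyset$ is NP-complete even when $\rho_0=1$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) As in lower bounds for intersecting finite automata \citep{wehar}, we divide the variables of a formula into groups and let each clause name a group that satisfies it.
  Take a formula with variable set $\Omega$, where $|\Omega|=w$, and $L\ge1$ clauses.
  Take $y$ from \eqref{eq:dual} with $r=0$.
  Give each variable an owner $v\in V$ so that $v$ owns at most $\lceil wy_v/\rho_0\rceil$ variables.
  The class $G_v$ consists of the variables it owns, an anchor $o_v$, and \emph{clause taxa} $(v,l,u)$ for $l\in[L]$ and $u\in V$.
  Each $X_i$ then contains at most $w/\rho_0+|V|$ variables.

  Let $O$ be the set of anchors, $D_l(u)=\{(v,l,u):v\in V\}$, and $D_l=\bigcup_uD_l(u)$.
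  Since $\rho_0>1$, no $E_i$ equals $V$.
  In particular $|V|\ge2$, so both $D_l(u)$ and $D_l\setminus D_l(u)$ meet every class.
  For a set $A\subseteq\Omega$ of true variables and $\mathbf u\in V^L$, define
  \begin{multline*}
    \tau(A,\mathbf u)=\langle\,\Omega\setminus A,\ D_1(u_1),\ D_1\setminus D_1(u_1),\ \dots,\\
    D_L(u_L),\ D_L\setminus D_L(u_L),\ A\cup O\,\rangle.
  \end{multline*}
  Call $(A,\mathbf u)$ \emph{good for $i$} if, whenever $u_l\in E_i$, some variable owned by $u_l$ satisfies clause $l$ under $A$.
  This depends only on $A\cap X_i$ and $\mathbf u$.
  Let $\Fam_i$ consist of the topologies $\rest{\tau(A,\mathbf u)}{X_i}$ for pairs good for $i$, and let $\Sup_i$ be the set of their elements.

  We claim that $\Fam_i$ is graft-closed.
  Let $W$ be a clade of two members.
  The spine clades are exactly the clades containing both an anchor and a clause taxon, so $W$ has the same type in both members.
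  If it lies inside a block, the two subtrees coincide.
  The case $W=X_i$ is also immediate.
  Otherwise, the variables in $W$ are exactly $A\cap X_i$, so both members use the same assignment on $X_i$.
  Moreover, $W$ determines the position of its first block, and it determines $u_l$ if that block comes from $D_l\setminus D_l(u_l)$.
  Grafting therefore combines an initial part of one list $\mathbf u$ with the remaining part of the other.
  Goodness is checked separately for each clause, so the claim follows.
  By Lemma~\ref{lem:graft}, $\Sup_i$ spans exactly $\Fam_i$.

  Each element of $\rest{\tau(A,\mathbf u)}{X_i}$ depends only on $A\cap X_i$ and at most two consecutive entries of $\mathbf u$.
  All other entries can be replaced by a fixed member of $V\setminus E_i$ without losing goodness.
  Thus $\Sup_i$ can be built by listing $O(2^{w/\rho_0}L)$ combs.
  Both $N$ and the construction time are at most $2^{w/\rho_0}\poly(w+L)$.

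  If $A$ satisfies the formula, choose each $u_l$ to own a variable satisfying clause $l$.
  Then $\tau(A,\mathbf u)$ is mutual.
  Conversely, let $\tau$ be mutual, and write $\rest{\tau}{X_i}=\rest{\tau(A^i,\mathbf u^i)}{X_i}$ with $(A^i,\mathbf u^i)$ good for $i$.
  For $v\in E_i$, follow the path from the root to $o_v$ in $\rest{\tau}{G_v}$.
  The first taxon of $D_l$ to branch off is $(v,l,u^i_l)$, and the variables that branch off after the clause taxa form $A^i\cap G_v$.
  So $\rest{\tau}{G_v}$ determines $\mathbf u^i$ and $A^i\cap G_v$.
  By connectedness, all $\mathbf u^i$ equal one list $\mathbf u$, and the sets $A^i\cap X_i$ are restrictions of one assignment $A$.
  Each $u_l$ lies in some $E_i$, so $A$ satisfies every clause.

  We may assume $\varepsilon<1$.
  The supposed algorithm would then decide satisfiability in time
  $\bigl(2^{w/\rho_0}+2^{(1-\varepsilon/\rho_0)w}\bigr)\poly(w+L)$, contradicting SETH.

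  (b) A mutual topology is a certificate, so the problem is in NP.
  Given a 3-CNF formula with $L$ clauses, introduce an anchor $o$ and taxa $(x,l,0),(x,l,1)$ for each variable $x$ occurring in clause $l$.
  Let $D_l$ be the set of taxa for clause $l$.

  The first reference has taxon set $X$, which ensures $\rho_0=1$.
  Its support consists of the PCSPs of the combs
  \[
    \comb{B_1,\ D_1\setminus B_1,\ \dots,\ B_L,\ D_L\setminus B_L,\ \{o\}},
  \]
  where $B_l=\{(x,l,f_l(x)): x\text{ occurs in clause }l\}$ for some satisfying assignment $f_l$ of that clause.
  There are $O(L)$ such PCSPs, each depending on at most two consecutive $f_l$.
  The spine clades are the nonsingleton clades containing $o$.
  Each determines the position of its first block, and determines $B_l$ if that block is $D_l\setminus B_l$.
  So this family is graft-closed, and no other topology is spanned.

  Each variable $x$ has a further reference on $o$ and the taxa $(x,l,b)$.
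  It is built from two combs, one for each $b\in\{0,1\}$.
  Their blocks are $\{(x,l,b)\},\{(x,l,1-b)\}$ for the successive clauses $l$ containing $x$, followed by $\{o\}$.
  The two combs share no subsplit, so following PCSPs from the root never passes from one to the other.
  This reference therefore spans only those two combs, and it requires $f_l(x)$ to be independent of $l$.
  A mutual topology exists exactly when the formula is satisfiable.
\end{proof}

Part (b) explains why Theorem~\ref{thm:main}(c) gives minimality only for CCDs.
On these SCD inputs, Algorithm~\ref{alg:main} meets both Requirements in polynomial time and $|M^*|\le18N$, yet finding $M^*$ is NP-hard.

\subsection*{One-at-a-time mutualization}

A \emph{pairwise schedule} repeatedly replaces two supports by a support on the union of their taxon sets that meets Requirement 2 for that pair, until one support remains.
This includes the one-at-a-time strategy in any order, with or without trimming.
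\citet{agm} showed that evaluating a join by pairwise joins can be superpolynomially wasteful.
The same happens for trees, even when the references have no uncertainty at all.

\begin{theorem}\label{thm:sequential}
  In both the CCD and SCD cases, there are inputs with arbitrarily large $N$ in which each reference is a single topology, there is exactly one mutual topology, and $\rho_0<3$.
  Algorithm~\ref{alg:main} returns the $n-1$ elements of that topology in time $O(nkN^3)$.
  Every pairwise schedule produces a support of size $N^{\Omega(\log N)}$.
\end{theorem}
\begin{proof}
  Let $k=3h$.
  For each $J\subseteq[k]$ of size $2h$, introduce taxa $(J,i,l)$ with $i\in J$ and $l\in[8^h]$.
  Place $(J,i,l)$ in $X_i$ and in every $X_j$ with $j\notin J$.
  Also introduce taxa $s_J$ and $o$ that belong to every reference.
  Order the taxa so that those with the same $J$ are consecutive and end with $s_J$, and put $o$ last.
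  Let $\tau_0$ be the ordered caterpillar on $X$, and let $\Sup_i$ consist of the elements of $\rest{\tau_0}{X_i}$.
  Then $N=2^{\Theta(h)}$.
  Every taxon lies in at least $h+1$ references, so $\rho_0<3$ by \eqref{eq:degree}.

  Any two consecutive taxa lie together with $o$ in some reference.
  In a mutual topology, the other taxa must therefore branch off the path to $o$ one at a time, in the given order.
  Thus $\Mut=\{\tau_0\}$.
  Since each reference is a single topology, the converse in Lemma~\ref{lem:accept} shows that $M_0$ spans only mutual topologies, in the SCD case as well.
  The claim about Algorithm~\ref{alg:main} follows from Theorem~\ref{thm:main}.

  Now take a pairwise schedule.
  Starting at its final support, repeatedly pass to the operand built from more references, breaking ties arbitrarily, until at most $2h$ references remain.
  This gives a support built from a set $I$ with $h<|I|\le2h$.
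  By induction on the merges, it spans every topology on $X_I=\bigcup_{i\in I}X_i$ that agrees with all references in $I$.

  Choose $J\supseteq I$ of size $2h$.
  The taxa $(J,i,l)$ in $X_I$ form $|I|$ ordered chains of length $8^h$, one for each $i\in I$.
  Among the references in $I$, only reference $i$ meets chain $i$.
  So we may interleave these chains arbitrarily within $\rest{\tau_0}{X_I}$ without changing its restriction to any of those references.
  In particular, any chosen initial segments of the chains can branch off before the rest.
  Different choices leave different clades, all containing $s_J$ and $o$, and each needs its own dividing element.
  The support therefore has at least $(8^h)^{|I|}\ge2^{3h^2}=N^{\Omega(\log N)}$ elements.
\end{proof}

\section*{Discussion}

For every fixed pattern of overlap, we have determined the worst-case size of a mutual support up to a constant factor.
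It is $\Theta(N^{\rho_0})$ under the original Requirements, $\Theta(N^{\rho_r})$ when $r$ references may dissent, and $\Theta(N^\gamma)$ for an exact representation of SCD references.
Our algorithms attain these exponents with no further exponential dependence on $k$.

There is related work for the special case in which each reference is one rooted tree.
Existence of a supertree can then be decided in polynomial time \citep{aho}, while counting supertrees is \#P-complete \citep{bordewich}.
Dynamic programs over tuples of subtrees, such as the one of \citet{hoang} for maximum agreement supertrees, have exponent $k$.
Theorem~\ref{thm:main} gives exact counting and uniform sampling of the bifurcating supertrees of bifurcating trees in polynomial time whenever $\rho_0$ is bounded.
Theorem~\ref{thm:time} shows that the existence problem becomes hard once references carry uncertainty.

Our results also show a limit of divide-and-conquer with explicit supports.
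We always have $\rho_0\ge n/\max_i|X_i|$, and $\rho_0=k$ if every reference has a taxon of its own.
For such designs, Theorem~\ref{thm:size} shows that no mutualization algorithm can avoid a large worst-case exponent.
Since $\rho_0$ is the value of a small linear program, it can be checked when the subsets are chosen, before any posterior is computed.
These are worst-case statements, and we have not tested the algorithms on empirical posteriors.

One complexity question remains.
For a fixed connected pattern and SCD references, the time exponent for deciding whether a mutual topology exists is at most $\gamma$ and, under SETH, at least $\rho_0$.
We do not determine it when these numbers differ.

\appendix

\section*{Appendix}

\subsection*{An example that needs memory}

We write clades by concatenating their tips.
Let $X_1=ABCDE$, and let $\Sup_1$ consist of the PCSPs of
\[
  (A,(B,(C,(D,E))))\qquad\text{and}\qquad(B,(A,(D,(C,E)))).
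\]
This reference divides $CDE$ as $\{C,DE\}$ when its sibling is $B$, and as $\{D,CE\}$ when its sibling is $A$.
Let $X_2=EF$, with its only topology.

Both of the topologies
\begin{align*}
  \tau_1&=(A,(B,(F,(C,(D,E))))),\\
  \tau_2&=(B,(A,(F,(D,(C,E)))))
\end{align*}
are mutual, and both contain the subsplit $\{F,CDE\}$.
Any PCSP support meeting Requirement 2 can follow $\tau_1$ down to this subsplit and $\tau_2$ below it.
It therefore spans
\[
  \tau_3=(A,(B,(F,(D,(C,E))))).
\]
The restriction of $\tau_3$ to $X_1$ has the PCSP $(D,CE;B)$, which is not in $\Sup_1$.
So $\tau_3$ is not mutual.

Algorithm~\ref{alg:memory} reaches the clade $CDE$ in state $(CDE,F;B,F)$ along $\tau_1$, and in state $(CDE,F;A,F)$ along $\tau_2$.
Condition \eqref{eq:allowed} allows only $\{C,DE\}$ at the first state and only $\{D,CE\}$ at the second.
The support with memory thus spans $\tau_1$ and $\tau_2$ and excludes $\tau_3$.

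\end{document}
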